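\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\zin}{z^{\mathrm{in}}}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\spl}{sp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
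\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\polylog}{polylog}

\title{List Decodable Regression is Hard\\ without Certificates of Anticoncentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anticoncentration of the covariates is enough to identify a short list of
regressors when only a $\beta$-fraction of the examples are inliers. The
efficient algorithms of Raghavendra and Yau and of Karmalkar, Klivans and
Kothari require more, namely a Sum-of-Squares proof of anticoncentration.
We show that the property alone is not enough for any efficient algorithm,
even when every parameter of the problem is independent of the dimension $d$.
\begin{itemize}
\item \emph{NP-hardness.} There is an absolute constant $c$ for which the
following holds. Let the covariates have identity covariance and marginal
densities at most $c$ in every direction, and let the labels have Gaussian
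noise of standard deviation $\beta^{100}$. Then $O(1/\beta)$ candidates
suffice statistically for error $O(\beta^{99})$. For every small constant
$\beta$, reaching error $1/10$ with a list of polynomial size is NP-hard
under randomized reductions.
\item \emph{Certified concentration does not close the gap.} Under the
Exponential Time Hypothesis, getting within any constant factor of the
statistical error takes time $d^{(\log d)^{1-o(1)}}$. This holds with $99\%$
inliers and with Sum-of-Squares bounds on all moments of the covariates.
\end{itemize}
The reductions apply iterative conditioning to signed tables. The first one
uses a sequence of proofs, each certifying the coordinates of the one before.
\end{abstract}

\section{Introduction}

When most of a data set is adversarial, no single estimate can be trusted, but
a short list of estimates may still contain a good one. Raghavendra and Yau
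\cite{RY} and Karmalkar, Klivans and Kothari \cite{KKK} showed how to compute
such a list for linear regression. If a constant fraction $\beta$ of the
examples satisfy $y=\iprod{\hat\ell,X}$ up to noise $\sigma$, their algorithms
run in polynomial time and find a candidate within $O(\sigma/\beta^{3/2})$ and
$O(\sigma/\beta)$ of $\hat\ell$, respectively.

The reason that a short list exists is \emph{anticoncentration}. If no thin
slab holds many inliers, then two distant regressors cannot fit the same
examples. The algorithms need this property to have a low-degree
Sum-of-Squares (SoS) proof. Accordingly, \cite{RY} gives two definitions side
by side, $c$-anticoncentration and its SoS version, and analyzes its algorithm
under the second. Does the second definition reflect a limitation of the
method, or of efficient computation?

For \emph{concentration} the corresponding requirement has often turned out to
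be free: every subgaussian distribution has SoS certificates for its moments
\cite{DHPT}. Lower bounds from worst-case assumptions also face a known
obstacle. Reductions from probabilistically checkable proofs (PCPs) produce
examples that touch few coordinates. Such examples are concentrated at zero
along every sparse direction, so they violate the hypothesis that we want to
keep. See \cite{BGLR} for a discussion of this obstacle.

\paragraph{Our Results.}
We work in the most benign version of the model, with independent samples and
independent Gaussian noise. This makes a lower bound stronger.

\begin{definition}\label{def:model}
Let $\cC(c)$ be the class of mean-zero distributions $\cD$ on $\R^d$, for any
$d$, such that $\E XX^T\preceq I$ and $\iprod{X,v}$ has density at most $c$
for every unit vector $v$. A \emph{$(\beta,\sigma,c)$-instance} is a mixture
$\beta P_{\rm in}+(1-\beta)P_{\rm out}$ on $\R^d\times\R$. Here $P_{\rm out}$
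is arbitrary, and under $P_{\rm in}$
\[
X\sim\cD\in\cC(c),\qquad y=\iprod{\hat\ell,X}+N(0,\sigma^2),\qquad
\norm{\hat\ell}\le1 .
\]
An algorithm knows $\beta,\sigma,c$ and may draw samples. It \emph{solves} the
instance if, with probability $2/3$, it outputs a list containing a vector
within $1/10$ of $\hat\ell$.
\end{definition}

Every $\cD\in\cC(c)$ is $2c$-anticoncentrated in the sense of \cite{RY}, and
its covariance is at least $I/(12c^2)$. With unbounded time, $O(d/\beta^4)$
samples give a list of size $4/\beta$ with error $O(c\sigma/\beta)$
(Lemma~\ref{lem:ident}). Our main result is that this cannot be approached
efficiently.

\begin{theorem}\label{thm:main}
For every integer $A\ge1$ there are constants $c,\beta_0>0$ such that the
following holds for every fixed rational $\beta\in(0,\beta_0]$. Unless
$\mathsf{NP}=\mathsf{RP}$, no randomized algorithm solves all
$(\beta,\beta^A,c)$-instances in time polynomial in $d$. This remains true if
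$\cD$ is required to have covariance exactly $I$.
\end{theorem}

The class $\cC(c)$ is fixed before $\beta$ is chosen. So the theorem excludes
error $O(\sigma/\beta^{3/2})$, and even $O(\sigma/\beta^{99})$, however the
hidden constant depends on $c$. The exponent of the running time, and hence of
the list size, may depend arbitrarily on $\beta$.

The covariates in Theorem~\ref{thm:main} have heavy tails, whereas \cite{RY}
also assumes a certified bound on fourth moments. An unbounded gap between the
statistical and the efficient error survives that assumption.

\begin{theorem}\label{thm:eth}
Assume the randomized Exponential Time Hypothesis (ETH). For every
$\delta\in(0,1/2)$ there are constants $c,\sigma,B>0$ with $c\sigma\le\delta$
such that, for every $a>0$, no algorithm solves all
$(1-\delta,\sigma,c)$-instances in time $d^{(\log d)^{1-a}}$. This holds even
if, for every integer $q\ge1$, the form
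\[
(Bq)^{Bq}\norm v^{2q}-\E_{X\sim\cD}\iprod{X,v}^{2q}
\]
is promised to be a sum of squares.
\end{theorem}

The statistical error on these instances is $O(\delta)$. Our construction also
shows that no efficient procedure, SoS or otherwise, can recognize
anticoncentration, even with a polynomial loss.

\begin{theorem}\label{thm:cert}
Let $A,c,\beta$ be as in Theorem~\ref{thm:main}. Unless
$\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm with samples from a
mean-zero distribution $\cD$ of covariance at most $I$ can distinguish between
the following cases.
\begin{enumerate}
\item $\cD\in\cC(c)$, so $\Pr[|\iprod{X,v}|\le\beta^A]\le2c\beta^A$ for every
unit vector $v$.
\item $\Pr[|\iprod{X,v}|\le\beta^A]\ge\beta$ for some unit vector $v$.
\end{enumerate}
\end{theorem}

These results have three limits. First, the algorithm is not told $\cD$. This
is the setting of \cite{KKK}; the program of \cite{RY} also takes the moment
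tensors of $\cD$ as input, and we prove nothing about algorithms with that
advice. Second, $c$ and $B$ depend on $\delta$ in Theorem~\ref{thm:eth}, so that
theorem does not exclude error $g(c,B)\sigma$ for a fast-growing function $g$.
Third, the noise is small but not zero.

\paragraph{Related Work.}

\paragraph{List Decodable Learning.}
The model is due to Balcan, Blum and Vempala \cite{BBV} and Charikar,
Steinhardt and Valiant \cite{CSV}. Certifiable anticoncentration also underlies
list-decodable covariance estimation \cite{IK}. Bakshi et al.\ \cite{BKRTV} gave
quasi-polynomial certificates for several non-Gaussian families, and observed a
connection with continuous LWE for slabs of width about $d^{-1/2}$.
Diakonikolas et al.\ \cite{DKPPS} proved a statistical query lower bound of
$d^{\Omega(1/\sqrt\beta)}$ for Gaussian covariates. That bound is polynomial
for each fixed $\beta$ and concerns a restricted class of algorithms.

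\paragraph{Hardness of Robust Estimation.}
Hardt and Moitra \cite{HaM} and Hopkins and Li \cite{HL} derive barriers for
subspace recovery and mean estimation from hypotheses on small-set expansion.
The latter work studies our question for certificates of concentration.
Satisfying many real linear equations is NP-hard \cite{ABSS,GR}, but those
instances carry no promise of anticoncentration. Bhattiprolu et al.\ \cite{BGLR}
prove hardness of finding an exactly sparse vector in a real subspace, which
corresponds to slabs of width zero. Chen and d'Orsi \cite{CdO} prove hardness of
deciding spreadness when the precision is part of the input. Kudria and Luo
\cite{KL} prove that lattice decoding is NP-hard well inside the radius of
uniqueness. To our knowledge, no earlier reduction from a standard worst-case
assumption gives regression instances whose covariance, anticoncentration and
noise are all controlled by constants.

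\paragraph{Sources of the Techniques.}
Signed tables of small support are the super-assignments of Dinur, Kindler, Raz
and Safra \cite{DKRS}. Section~\ref{sec:cond} adapts to them the conditioning
argument of \cite{BRS,RT,RY}, with support size in place of variance as the
potential. Section~\ref{sec:hyper} combines a real analogue of the Hadamard PCP
\cite{ALMSS} with the birthday idea of Aaronson et al.\ \cite{ABDFS} and the
product test of Harrow and Montanaro \cite{HM}.

\section{Preliminaries}

\subsection{Identifiability}

The following packing argument is standard \cite{KKK,DKPPS}. We record it for
the class $\cC(c)$.

\begin{lemma}\label{lem:ident}
From $N=O(d/\beta^4)$ samples of a $(\beta,\sigma,c)$-instance, an inefficient
algorithm finds, with probability $0.99$, a list of at most $4/\beta$ vectors,
one of which is within $128c\sigma/\beta$ of $\hat\ell$.
\end{lemma}

\begin{proof}
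By a slab we mean a set $\{X:|\iprod{X,v}|\le\beta/(64c)\}$ with $\norm v=1$.
Call $\ell$ plausible if it fits, to within $\sigma$, a set of at least
$\beta N/2$ examples that has at most $\beta^2N/16$ members in every slab. By
the VC inequality, $\hat\ell$ is plausible with probability $0.99$. If two
plausible vectors are more than $128c\sigma/\beta$ apart, their common examples
lie in a slab. A family of $\lceil4/\beta\rceil$ such vectors would cover at
least $3N/2$ examples by inclusion--exclusion. So it suffices to output a
maximal separated family of plausible vectors.
\end{proof}

\subsection{Complexity Toolkit}

Bits take values in $\{\pm1\}$, and $\sign(0)=1$. For $z\in\R^M$, the norm
$\norm z$ is Euclidean, while $\norm z_{L_p}$ is taken with respect to the
uniform probability measure on $[M]$.

\begin{fact}[Unique solutions \cite{VV,CIKP,IPZ}]\label{fact:unique}
Consider finding the satisfying assignment of a 3CNF on $n_0$ variables that
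has exactly one. A randomized polynomial-time algorithm for this task implies
$\mathsf{NP}=\mathsf{RP}$. So does one that distinguishes such formulas from
unsatisfiable ones. A randomized $2^{o(n_0)}$-time algorithm for such formulas
with $O(n_0)$ clauses refutes randomized ETH.
\end{fact}

\begin{fact}[Proofs of proximity \cite{BGHSV,DR,Dinur}]\label{fact:pcpp}
There are constants $q_0,C_1$ and a polynomial-time algorithm that turns a
circuit of size $s$ into at most $s\polylog s$ constraints. Each constraint
involves at most $q_0$ bits, among the inputs of the circuit and auxiliary
variables. A satisfying input can be extended in polynomial time to satisfy all
constraints. If $\zeta\le1$ and an input has relative Hamming distance at least
$\zeta$ from every satisfying input, then each extension violates at least a
$\zeta/C_1$ fraction of the constraints.
\end{fact}

\begin{fact}[Codes \cite{Spielman,GI}]\label{fact:code}
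There is an explicit binary code $\Enc$ of constant rate, with encoding
circuits of size $n_0\polylog n_0$, that can be decoded from a $1/25$ fraction
of errors in polynomial time.
\end{fact}

\begin{fact}[Hypercontractivity \cite{KOTZ}]\label{fact:hyper}
If the entries of $X$ are polynomials of degree at most $D$ in independent
standard Gaussians, then
$(2q-1)^{qD}(\E\iprod{X,v}^2)^q-\E\iprod{X,v}^{2q}$ is a sum of squares in $v$.
\end{fact}

The cited result is for random signs. The Gaussian case follows from the
central limit theorem, because the cone of sums of squares is closed. By
H\"older's inequality it also implies $\norm P_{L_2}=O(\norm P_{L_{1/2}})$ for
Gaussian polynomials $P$ of degree at most two.

\begin{remark}[Numerical accuracy]
Our reductions use linear algebra, square roots and Gaussian sampling, all of
which can be carried out to exponentially small error. Each coordinate of our
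samples has bounded density. Hence the bits read by an algorithm can be
simulated with negligible statistical error, and we describe the reductions in
exact arithmetic.
\end{remark}

\subsection{Organization}

Section~\ref{sec:overview} describes the reduction and derives
Theorem~\ref{thm:main} from three statements. These are proved in
Sections~\ref{sec:iter}, \ref{sec:cond} and~\ref{sec:pcp}.
Section~\ref{sec:cert} proves Theorem~\ref{thm:cert}, and
Section~\ref{sec:hyper} proves Theorem~\ref{thm:eth}.

\section{Technique Overview: Hardness of Regression}\label{sec:overview}

The regressor will be a proof that a formula is satisfiable, and an example
will be a random test of that proof. A sparse change to the proof escapes the
test. Adding Gaussian noise to the covariates would expose such a change, but
it would add as much noise to the labels as it adds spread to the covariates.

We instead append a second proof, of smaller norm, which certifies the entire
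first proof as a Euclidean vector. A change in the first proof then forces
either a dense change in the second, which its test detects, or a much larger
change. A third proof protects the second, and so on for $k$ layers. Only the
last and lightest layer needs Gaussian noise. Each layer costs a factor
$1-\eps$ in the inlier fraction and gains a factor $4$ in the noise. The
covariance and the density bound do not deteriorate with $k$.

\paragraph{Tables.}
Let $\Omega$ be a probability space of questions and $\Sigma$ a finite set of
answers. A \emph{table} is a square-integrable function
$f:\Omega\times\Sigma\to\R$ such that $\sum_af(\omega,a)$ has the same value
$m(f)$ for all $\omega$. Its entries may be negative. Put
\[
\norm f^2=\E_\omega\sum_af(\omega,a)^2,\qquad
\spl(f)=\E_\omega\big[\text{second largest of }|f(\omega,a)|,\ a\in\Sigma\big].
\]
An assignment $a:\Omega\to\Sigma$ has an indicator table $\mathbf 1_a$, for
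which $m=1$ and $\spl=0$.

\begin{definition}
A \emph{table system} is a finite-dimensional space $E$ of tables on which
$\norm\cdot$ is a norm, together with a Euclidean norm $\tn f\ge\norm f$ and a
linear map $U$ from $E$ to a Euclidean space with $\norm{Uf}\le16\tn f$.
\begin{enumerate}
\item It is \emph{$(\alpha,C)$-sound} if there is a vector $u$, its
\emph{center}, such that
\[
\norm{Uf-m(f)u}\le\alpha\tn f+C\spl(f)\qquad\text{for all }f\in E .
\]
\item It is \emph{$\xi$-complete} if there are $f_*\in E$ and an assignment
$a_*$ with $m(f_*)=1$, $\tn{f_*}\le2$ and $\norm{f_*-\mathbf 1_{a_*}}\le\xi$.
\end{enumerate}
\end{definition}

The reduction knows $E$, $\tn\cdot$ and $U$. It does not know $u$, $f_*$
or $a_*$.

\paragraph{Probes.}
Fix an integer $t$ and $\eps\in(0,1/2]$. Let $V$ be the space of symmetric
tensors in $E^{\otimes t}$, viewed as functions on $(\Omega\times\Sigma)^t$.
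For $v\in V$, let $v_s\in E^{\otimes s}$ be obtained by summing over the last
$t-s$ answers. Write $m(v)=v_0$ and $Uv=Uv_1$. Fixing the first $s$ questions
$\vec\omega$ and answers $\vec a$ in $v_{s+1}$ leaves a table
$v|_{\vec\omega,\vec a}\in E$. We regard it as $v$ conditioned on these
answers, without normalization. By symmetry,
\begin{equation}\label{eq:total}
\sum_{\vec a\in\Sigma^s}v|_{\vec\omega,\vec a}=v_1
\qquad\text{for every }\vec\omega\in\Omega^s .
\end{equation}
We give $V$ the Euclidean norm
\begin{equation}\label{eq:norm}
\tn v^2=\tn{v_1}^2+\frac1t\sum_{s=0}^{t-1}\ \E_{\vec\omega\in\Omega^s}
\sum_{\vec a\in\Sigma^s}\tn{v|_{\vec\omega,\vec a}}^2 .
\end{equation}

The \emph{probe} draws $\vec\omega\in\Omega^t$ and a set $R\subseteq\Sigma^t$
that contains each element independently with probability $\eps$. It defines
the random seminorm
\[
Q(v)=\Big(\sum_{\vec a\in R}v(\vec\omega,\vec a)^2\Big)^{1/2}.
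\]
The first and last terms of \eqref{eq:norm} give, for every fixed $R$,
\begin{equation}\label{eq:upper}
\norm{Uv}\le16\tn v,\qquad \E_{\vec\omega}Q(v)^2\le t\tn v^2 .
\end{equation}

Suppose the system is $\xi$-complete with $\xi\le1/(4t)$, and put
$v_*=f_*^{\otimes t}$. Call the probe \emph{clean} if
$(a_*(\omega_1),\dots,a_*(\omega_t))\notin R$. This event has probability
$1-\eps$ and is independent of $\vec\omega$. We have
\begin{equation}\label{eq:honest}
m(v_*)=1,\quad Uv_*=Uf_*,\quad \tn{v_*}\le4,\quad\E[Q(v_*)^2\mid\text{clean}]\le(2t\xi)^2 .
\end{equation}
Indeed $\tn{v_*}^2\le4(1+(1+\xi)^{2t})\le16$, and the $L_2$ distance from $v_*$
to $\mathbf 1_{a_*}^{\otimes t}$ is at most $(1+\xi)^t-1\le2t\xi$. So the probe
rarely reacts to the honest table. In contrast, it reacts to every perturbation
that moves $Uv$ by a noticeable fraction of its norm.

\begin{lemma}[Conditioning]\label{lem:probe}
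For all $\eps,\gamma\in(0,1/2]$ there is $\alpha>0$ such that for all $C\ge1$
and $L\ge2$ there are an integer $t$ and $\tau\in(0,1)$ with the following
property. In an $(\alpha,C)$-sound system with $|\Sigma|=L$ and center $u$,
every $v\in V$ with $m(v)u=0$ and $\norm{Uv}\ge\gamma\tn v$ satisfies
\[
\Pr\big[Q(v)<\tau\norm{Uv}\big]\le\eps .
\]
\end{lemma}

\paragraph{Layers.}
Fix $\theta\in(0,1/4]$ and $\eps\in(0,\theta/200]$. Take $\alpha$ from
Lemma~\ref{lem:probe} with $\gamma=\theta/4$. Fix $C,L$, take the corresponding
$t,\tau$, and set
\[
\lambda=4+\theta^{-2}(4t\tau^{-2}+1024).
\]
None of these numbers depends on the number $k$ of layers.

Let $V^0=\R^p$, with $\tn\cdot$ the usual norm. For $j=1,\dots,k$ take a table
system with $L$ answers, probe space $V^j$ and probe $Q_j$, whose map $U_j$
takes values in $(V^{j-1},\tn\cdot)$. Let $W$ be the space of sequences
$v=(v^0,\dots,v^k)$ with norm
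\[
\norm v_W^2=\sum_{j=0}^k\theta^{2j}\tn{v^j}^2 .
\]
Define the random quadratic forms
\begin{equation}\label{eq:T}
\begin{aligned}
T_j(v)&=\theta^{2j}\Big(\tn{v^j-U_{j+1}v^{j+1}}^2
        +\tau^{-2}Q_{j+1}(v^{j+1})^2\Big)\qquad(0\le j<k),\\
T_k(v)&=\theta^{2k}\tn{v^k}^2 .
\end{aligned}
\end{equation}
Let $W_0$ be the subspace on which $m(v^j)=0$ for all $j\ge1$, identified with
$\R^d$ by an orthonormal basis. Let $w_\circ$ be the shortest vector of $W$ with
$m(w_\circ^j)=1$ for all $j\ge1$. Put $\sigma_0=5\theta^{k-3/4}$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: SampleExample}
\begin{enumerate}
\item Draw the probes $Q_1,\dots,Q_k$ independently.
\item Draw a centered Gaussian linear functional $\Lambda$ on $W$ such that
$\Lambda(v)$ has variance $\sum_{j=0}^kT_j(v)$. Independently draw
$Z\sim N(0,(1+\sqrt\theta)\sigma_0^2)$.
\item Return the vector $X\in W_0$ that represents $\Lambda/\sqrt\lambda$ on
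$W_0$, with the label $y=(\Lambda(w_\circ)+Z)/(2\sqrt\lambda)$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}[Iteration]\label{thm:iter}
Let $v_*^0\in V^0$ be a unit vector. Suppose each of the $k$ systems is
$(\alpha,C)$-sound and $\xi$-complete with $\xi\le\tau\theta^k/(2t)$, and that
their honest tensors satisfy
\begin{equation}\label{eq:link}
\tn{U_jv_*^j-v_*^{j-1}}\le\theta^k\qquad(1\le j\le k).
\end{equation}
Then Algorithm~1 samples from a $(\beta,\sigma,c)$-instance with
\[
\beta=(1-\eps)^k(1-\sqrt\theta)^2,\qquad c=5\sqrt\lambda,\qquad
c\sigma\le13\,\theta^{k-3/4}.
\]
If $\norm{\ell-\hat\ell}\le1/10$, then the $V^0$ component of $w_\circ-2\ell$
is within $1/5$ of $v_*^0$.
\end{theorem}

To supply the layers, we need a table system that certifies any vector that
can be computed from the witness.

\begin{lemma}[Certifying a vector]\label{lem:tables}
For every $\alpha>0$ there is $C\ge1$ with the following property. Let
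$\varphi$ be a formula on $n_0$ variables with at most one satisfying
assignment. Let $F$ be a circuit from assignments to rational vectors, and let
$J\ge n_0$. In time polynomial in $|\varphi|,|F|,J$ one can construct a table
system with $\Omega$ finite and $|\Sigma|=2$ such that:
\begin{enumerate}
\item If $x_*$ satisfies $\varphi$ and $\norm{F(x_*)}\le4.5$, then the system
is $(\alpha,C)$-sound and $0$-complete, and $\norm{Uf_*-F(x_*)}\le13/\sqrt J$.
The table $f_*$ is computable from $x_*$ in polynomial time.
\item If $\varphi$ is unsatisfiable, then the system is $(\alpha,C)$-sound with
center $0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta=1/4$, $\eps=1/(800A)$ and $L=2$. Take $\alpha$ from
Lemma~\ref{lem:probe} and then $C$ from Lemma~\ref{lem:tables}. This fixes
$t,\tau,\lambda$ and $c=5\sqrt\lambda$ in terms of $A$ alone.

Given a small $\beta$, let $k$ be the largest integer with
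$(1-\eps)^k/4\ge\beta$. Since $(1-\eps)^A\ge1/2$, we have
$2^{-k-1}\le(4\beta)^A$. The noise in Theorem~\ref{thm:iter} is therefore
$O_A(\beta^{2A})$, which is at most $\beta^A$ when $\beta_0$ is small. Adding
Gaussian noise to all labels makes it exactly $\beta^A$. Any surplus of inliers
may be counted as outliers.

Let $\varphi$ have a unique satisfying assignment $x_*$. Put
$v_*^0=\Enc(x_*)/\sqrt p$, where $p$ is the block length. Suppose that $V^{j-1}$
has been constructed, and that a polynomial-time procedure computes $v_*^{j-1}$
from $x_*$. Compile this procedure into a circuit $F$ that outputs the
coordinates of $v_*^{j-1}$ in an orthonormal basis, with error at most
$\theta^k/2$. Constructing $F$ does not require knowing $x_*$. By
\eqref{eq:honest}, $\norm{F(x_*)}\le4.5$. Lemma~\ref{lem:tables}, with $J\ge n_0$
and $13/\sqrt J\le\theta^k/2$, gives the $j$th system. It satisfies
\eqref{eq:link}, and $v_*^j$ is again computable from $x_*$. Since $k$ and $t$
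are constants, all $k$ layers are built in polynomial time.

Run the supposed algorithm on samples from Algorithm~1. With probability about
$2/3$, some list element yields a vector within $1/5$ of $v_*^0$. Its signs
differ from $\Enc(x_*)$ in at most a $1/25$ fraction of positions. Decoding each
list element and testing the result against $\varphi$ finds $x_*$.
Fact~\ref{fact:unique} gives $\mathsf{NP}=\mathsf{RP}$.

For the last assertion, let $S\preceq I$ be the covariance of $\cD$ and let
$w=2^{-d}$. The distribution $(1-w)\cD+wN(0,(I-(1-w)S)/w)$ lies in $\cC(c)$ and
has covariance $I$. Using it in place of $\cD$ changes the instance by at most
$w$ in total variation, which has negligible effect on a polynomial-time
algorithm.
\end{proof}

\section{Iteration with Constant Anticoncentration}\label{sec:iter}

In this section we prove Theorem~\ref{thm:iter}. The main point is a bound on
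the density of $\Lambda(v)$ that does not depend on $k$. When the systems are
complete, let $G$ be the event that all probes are clean. The probes remain
independent given $G$, and an event concerning a single probe becomes at most
twice as likely.

\begin{lemma}\label{lem:density}
Let $\norm v_W=1$. The following hold both unconditionally and given $G$.
\begin{enumerate}
\item $\E\Lambda(v)^2\le\lambda/2$.
\item Suppose that all systems are $(\alpha,C)$-sound, and that either
$v\in W_0$ or all centers are zero. Then $\Lambda(v)$ has density at most $5/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $b_j=\theta^j\tn{v^j}$ and $b_{k+1}=0$, so that $\sum_jb_j^2=1$. By
\eqref{eq:upper},
\[
\E T_j\le2b_j^2+\theta^{-2}(512+2t\tau^{-2})\,b_{j+1}^2 .
\]
Summing over $j$ proves the first claim.

For the second, define $S_{k+1}=0$ and $S_j=T_j+S_{j+1}/2$. The variables $T_j$
and $S_{j+1}$ are independent. We show by downward induction that
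\begin{equation}\label{eq:neg}
\E S_j^{-1/2}\le4/b_j\qquad\text{whenever }b_j>0 .
\end{equation}

\emph{Case 1: $j=k$, or $\tn{U_{j+1}v^{j+1}}\le\tn{v^j}/2$.} Then
$T_j\ge b_j^2/4$ always, and \eqref{eq:neg} follows.

In the remaining cases $\tn{U_{j+1}v^{j+1}}>\tn{v^j}/2$. By \eqref{eq:upper}
this implies $b_{j+1}\ge\theta b_j/32$.

\emph{Case 2: $b_{j+1}>2b_j$.} Then
$\E S_j^{-1/2}\le\sqrt2\cdot4/b_{j+1}\le4/b_j$.

\emph{Case 3: $b_{j+1}\le2b_j$.} Then
$\tn{U_{j+1}v^{j+1}}\ge(\theta/4)\tn{v^{j+1}}$, so Lemma~\ref{lem:probe} applies
to $v^{j+1}$. It gives $T_j\ge b_j^2/4$ except with probability $2\eps$. By
independence,
\[
\E S_j^{-1/2}\le\frac2{b_j}+2\eps\cdot\frac{4\sqrt2}{b_{j+1}}
\le\frac1{b_j}\Big(2+\frac{256\sqrt2\,\eps}{\theta}\Big)\le\frac4{b_j}.
\]

This proves \eqref{eq:neg}. Apply Jensen's inequality to $x\mapsto x^{-1/2}$
with weights $b_j^2$, summing over the indices with $b_j>0$:
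\[
\E\Big(\sum_jS_j\Big)^{-1/2}\le\sum_jb_j^2\,\E\big(S_j/b_j^2\big)^{-1/2}\le4 .
\]
Since $\sum_jS_j\le2\sum_jT_j$, we get $\E(\sum_jT_j)^{-1/2}\le4\sqrt2$. Given
the probes, $\Lambda(v)$ is Gaussian with variance $\sum_jT_j$. Its density is
therefore at most $4\sqrt2/\sqrt{2\pi}<5/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Let $w_*=(v_*^0,\dots,v_*^k)$ and $\hat\ell=(w_\circ-w_*)/2\in W_0$. By
\eqref{eq:honest},
\[
\norm{w_*}_W^2\le1+\frac{16\theta^2}{1-\theta^2}<4 .
\]
Since $w_\circ\perp W_0$, it follows that $\norm{\hat\ell}\le1$.

We have $\Pr[G]=(1-\eps)^k$. By \eqref{eq:honest}, \eqref{eq:link} and the bound
on $\xi$,
\[
\E[\Lambda(w_*)^2\mid G]\le\sum_{j<k}\theta^{2j}\cdot2\theta^{2k}+16\theta^{2k}
\le25\theta^{2k}.
\]
Put $s=\sqrt\theta\le1/2$ and
\begin{equation}\label{eq:Gprime}
G'=G\cap\{|\Lambda(w_*)|\le s\sigma_0\}.
\end{equation}
Chebyshev's inequality gives $\Pr[G'\mid G]\ge1-s$.

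Let $\cD$ be the law of $X$ given $G'$. It is symmetric, because $G'$ is
invariant under $\Lambda\mapsto-\Lambda$. Passing from $G$ to $G'$ at most
doubles second moments and densities. Hence Lemma~\ref{lem:density} shows that
$\cD\in\cC(5\sqrt\lambda)$.

The residual is $y-\iprod{\hat\ell,X}=(\Lambda(w_*)+Z)/(2\sqrt\lambda)$. For
$|\mu|\le s\sigma_0$, completing the square shows that the ratio of the density
of $N(\mu,(1+s)\sigma_0^2)$ to that of $N(0,\sigma_0^2)$ is everywhere at least
\[
(1+s)^{-1/2}\exp\big(-\mu^2/(2s\sigma_0^2)\big)\ge1-s .
\]
So, given any outcome of the probes and of $\Lambda$ in $G'$, the law of $y$
dominates $(1-s)N(\iprod{\hat\ell,X},\sigma^2)$, where
$\sigma=\sigma_0/(2\sqrt\lambda)$. The law of $(X,y)$ therefore dominates
$(1-\eps)^k(1-s)^2P_{\rm in}$. Also $c\sigma=5\sigma_0/2\le13\theta^{k-3/4}$.
The last claim follows from $(w_\circ-2\ell)-w_*=2(\hat\ell-\ell)$.
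\end{proof}

\section{On Conditioning Signed Tables}\label{sec:cond}

If a probe often misses $v$, then $v(\vec\omega,\cdot)$ often has few large
entries. We reveal the questions one at a time. The number of large entries
cannot decrease, so at some point it is unlikely to increase. At that point
$v_1$ breaks into a few tables, each with small $\spl$.

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Choose the parameters in the following order:
\[
K=\Big\lceil\frac{\ln(2/\eps)}\eps\Big\rceil,\qquad
H=\frac{1+4\sqrt{K/\eps}}\gamma,\qquad \alpha=\frac1{4H},
\]
\[
\rho=\frac1{(4CH)^2},\qquad t=\Big\lceil\frac{4(K+1)}{\eps\rho}\Big\rceil,\qquad
\tau=\frac1{4C(K+1)L^t}.
\]
We may assume $\norm{Uv}=1$, so that $\tn v\le1/\gamma$.

Given $\omega_1,\dots,\omega_s$, call $\vec a\in\Sigma^s$ \emph{heavy} if
$|v_s(\vec\omega,\vec a)|>\tau L^{t-s}$. Let $N_s$ be the number of heavy
strings. The value at a string is the sum of the values at its $L$ extensions.
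Hence a heavy string has a heavy extension, and $N_0\le N_1\le\dots\le N_t$.
Moreover, if $N_{s+1}=N_s$, then each heavy string has exactly one heavy
extension and the other strings have none.

If $N_t>K$, then $R$ contains a heavy string except with probability
$(1-\eps)^K\le\eps/2$, and in that case $Q(v)>\tau$. So it suffices to show that
$\Pr[N_t\le K]\le\eps/2$. Suppose otherwise.

\emph{Choosing a prefix.} Pick $s$ uniformly from $\{0,\dots,t-1\}$ and pick
$\vec\omega\in\Omega^s$. Then $N_s\le K$ with probability greater than $\eps/2$.
Let $\pi_s$ be the probability, over $\omega_{s+1}$, that $N_{s+1}>N_s$. Along
any sequence of questions, at most $K+1$ indices $s$ have $N_s\le K$ and
$N_{s+1}>N_s$. By Markov's inequality,
\[
\Pr[N_s\le K\text{ and }\pi_s>\rho]\le\frac{K+1}{t\rho}\le\frac\eps4 .
\]
By \eqref{eq:norm} and Markov's inequality,
$\sum_{\vec a}\tn{v|_{\vec\omega,\vec a}}^2$ exceeds $4/(\eps\gamma^2)$ with
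probability at most $\eps/4$. We can therefore fix $s$ and $\vec\omega$ with
\[
N_s\le K,\qquad\pi_s\le\rho,\qquad
\sum_{\vec a}\tn{v|_{\vec\omega,\vec a}}^2\le\frac4{\eps\gamma^2}.
\]

\emph{Decomposing $v_1$.} Let $f_1,\dots,f_r$, with $r\le K$, be the tables
$v|_{\vec\omega,\vec a}$ for heavy $\vec a$. Let $f_0$ be the sum of the
remaining ones. By \eqref{eq:total}, $\sum_{i=0}^rf_i=v_1$. The triangle and
Cauchy--Schwarz inequalities give
\[
\sum_{i=0}^r\tn{f_i}\le\tn{v_1}+2\sum_{i=1}^r\tn{f_i}\le H .
\]
Consider a question $\omega_{s+1}$ with $N_{s+1}=N_s$. At this question, each of
$f_1,\dots,f_r$ has at most one entry of magnitude above $\tau L^t$. The table
$f_0$ has none, since each of its entries is a sum of at most $L^s$ terms of
magnitude at most $\tau L^{t-s-1}$. The other questions have probability at most
$\rho$. By Cauchy--Schwarz,
\[
\spl(f_i)\le\tau L^t+\sqrt\rho\,\tn{f_i}\qquad(0\le i\le r).
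\]
Apply soundness to each $f_i$ and add. Since $\sum_im(f_i)u=m(v)u=0$,
\[
1=\norm{Uv_1}\le(\alpha+C\sqrt\rho)H+C(K+1)\tau L^t=\frac34 ,
\]
which is a contradiction.
\end{proof}

\section{Tables from Proofs of Proximity}\label{sec:pcp}

We first write a proof of proximity as a linear system whose only nonlinear
requirement is that the coordinates be bits. We then encode a Euclidean vector
by bits, in such a way that changing few bits changes the vector little.

\subsection{Linear Form of a Proof}

\begin{lemma}\label{lem:linear}
There is an absolute constant $C_0\ge2$ with the following property. Let
$\varphi$ be a formula on $n_0$ variables with at most one satisfying
assignment. Let $F'$ be a circuit from assignments to $\{\pm1\}^n$, where
$n\ge n_0$, and let $s\ge n$ bound the sizes of both. In polynomial time one can
construct a possibly empty affine subspace $\cA\subseteq\R^M$ with
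$M\le s\polylog s$. At least half of the coordinates of each $z\in\cA$ consist
of repeated copies of one vector $\zin\in\R^n$. Furthermore:
\begin{enumerate}
\item If $x_*$ satisfies $\varphi$, then a vector $z_*\in\cA\cap\{\pm1\}^M$ with
$z_*^{\rm in}=r_*:=F'(x_*)$ is computable from $x_*$ in polynomial time. Every
$z\in\cA$ satisfies $\norm{\zin-r_*}_{L_1}\le C_0\norm{\,|z|-1\,}_{L_1}$.
\item If $\varphi$ is unsatisfiable, every $z\in\cA$ satisfies
$C_0\norm{\,|z|-1\,}_{L_1}\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:pcpp} to the circuit that accepts $(x,r)$ when $x$
satisfies $\varphi$ and $r=F'(x)$. Repeat the list of constraints until there
are at least $n$ of them. Introduce a real unknown $p_i$ for each variable $i$.
For each constraint $\kappa$ and each assignment $b$ to its variables that
satisfies it, introduce an unknown $e_{\kappa,b}$. Impose
\[
\sum_be_{\kappa,b}=1,\qquad
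\sum_bb_i\,e_{\kappa,b}=p_i\quad\text{for every variable $i$ of $\kappa$}.
\]
Let $\zin$ list the $p_i$ that belong to $r$. The coordinates of $z$ are the
numbers $2e_{\kappa,b}-1$, followed by the fewest copies of $\zin$ that fill at
least half of $z$. Then $M$ is at most a constant times the number of
constraints. The honest proof gives $z_*$.

For $z\in\cA$, assign $\sign(p_i)$ to variable $i$. Suppose all $e_{\kappa,b}$
of a constraint $\kappa$ are within $2^{-q_0-2}$ of $\{0,1\}$. Then exactly one
of them is near $1$, and its assignment $b$ has $|p_i-b_i|\le1/4$. So $\kappa$
is satisfied. By Markov's inequality, the fraction of violated constraints is
$O(\norm{|z|-1}_{L_1})$. Fact~\ref{fact:pcpp} now gives the second claim. In the
satisfiable case it gives $\norm{\sign(\zin)-r_*}_{L_1}=O(\norm{|z|-1}_{L_1})$,
because $(x_*,r_*)$ is the only accepted input and $n\ge n_0$. Finally,
$\norm{\zin-\sign(\zin)}_{L_1}\le2\norm{|z|-1}_{L_1}$.
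\end{proof}

We write $\widehat\cA$ for the linear span of $\{(1,z):z\in\cA\}$.

\subsection{Encoding a Vector by Bits}

\begin{lemma}\label{lem:encode}
Given $p$ and $J$, one can construct in polynomial time a linear map
$\mathcal T:\R^n\to\R^p$, with $n\ge J$, such that for all $h$,
\[
\norm{\mathcal Th}\le8\norm h_{L_2},\qquad
\norm{\mathcal Th}\le11\norm h_{L_1}^{1/2}\norm h_{L_2}^{1/2}.
\]
Given a rational $w\in\R^p$ with $\norm w\le4.5$, one can compute in
deterministic polynomial time a string $r\in\{\pm1\}^n$ with
$\norm{\mathcal Tr-w}\le13/\sqrt J$.
\end{lemma}

\begin{proof}
Let $(g_i)_{i\in I}$ be an explicit four-wise independent family in $\{\pm1\}^p$
of polynomial size. For a unit vector $e$ we have $\E_i\iprod{g_i,e}^2=1$ and
$\E_i\iprod{g_i,e}^4\le3$. By H\"older's inequality,
$\E_i|\iprod{g_i,e}|\ge1/\sqrt3$. Index $\R^n$ by $I\times[J]$ and put
$\mathcal Th=8\E_{i,j}h_{ij}g_i$. The first bound follows from Cauchy--Schwarz.
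For the second, H\"older's inequality gives
$\norm{\mathcal Th}\le8\cdot3^{1/4}\norm h_{L_{4/3}}$ and
$\norm h_{L_{4/3}}^2\le\norm h_{L_1}\norm h_{L_2}$.

We find $r$ by the perceptron iteration. Start from $e_0=0$, and for
$j=1,\dots,J$ set
\[
r_{ij}=\sign\iprod{g_i,e_{j-1}},\qquad w_j=8\E_ir_{ij}g_i,\qquad
e_j=e_{j-1}+w-w_j .
\]
Then $\iprod{w-w_j,e_{j-1}}\le(4.5-8/\sqrt3)\norm{e_{j-1}}\le0$ and
$\norm{w-w_j}\le13$. Hence $\norm{e_J}\le13\sqrt J$. Since
$w-\mathcal Tr=e_J/J$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tables}]
Let $F'$ apply the encoder of Lemma~\ref{lem:encode} to the output of $F$, and
take $\cA$ from Lemma~\ref{lem:linear}. Let $\Omega=[M]$ and $\Sigma=\{\pm1\}$.
The space $E$ consists of the tables
\[
f(i,\pm1)=(m\pm z_i)/2,\qquad(m,z)\in\widehat\cA .
\]
Put $\tn f=\norm f$ and $Uf=\mathcal T\zin$. We have $m(f)=m$ and
\[
|m|\le\sqrt2\norm f,\qquad\norm{\zin}_{L_2}\le2\norm f,\qquad
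\norm{\,|z|-|m|\,}_{L_1}=2\spl(f).
\]
In particular $\norm{Uf}\le16\tn f$. If $\varphi$ is satisfiable, the table of
$(1,z_*)$ is an indicator table with $Uf_*=\mathcal Tr_*$. This proves
completeness and the bound on $\norm{Uf_*-F(x_*)}$.

For soundness, put $r_*=0$ if $\varphi$ is unsatisfiable. In both cases let
$u=\mathcal Tr_*$ and $h=\zin-mr_*$. Then $\norm h_{L_2}\le4\norm f$. We claim
that $\norm h_{L_1}=O(\spl(f))$. We always have
\begin{equation}\label{eq:triv}
\norm{\zin}_{L_1}\le2\norm z_{L_1}\le2|m|+4\spl(f),
\end{equation}
which settles the case $m=0$. Otherwise apply Lemma~\ref{lem:linear} to $z/m$.
In the satisfiable case it gives $\norm h_{L_1}\le2C_0\spl(f)$. In the
unsatisfiable case it gives $|m|\le2C_0\spl(f)$, and we use \eqref{eq:triv}.
By Lemma~\ref{lem:encode} and the AM--GM inequality,
\[
\norm{Uf-mu}=\norm{\mathcal Th}=O\big(\sqrt{\norm f\spl(f)}\big)
\le\alpha\norm f+O(1/\alpha)\spl(f).\qedhere
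\]
\end{proof}

\section{Hardness of Certifying Anticoncentration}\label{sec:cert}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $\varphi$ have at most one satisfying assignment. Build the layers as in the
proof of Theorem~\ref{thm:main}; the construction does not require $\varphi$ to
be satisfiable. Let $\cD$ be the law of the vector that represents
$\Lambda/\sqrt\lambda$ on all of $W$. It is symmetric, and its covariance is at
most $I$ by Lemma~\ref{lem:density}.

If $\varphi$ is unsatisfiable, all systems are sound with center zero. Then
Lemma~\ref{lem:density} gives $\cD\in\cC(c)$. If $\varphi$ is satisfiable, take
$v=w_*/\norm{w_*}_W$ and note that $\norm{w_*}_W\ge1$. The event $G'$ of
\eqref{eq:Gprime} has probability at least $(1-\eps)^k/2\ge\beta$. On this event
$|\iprod{X,v}|\le\sigma_0/(2\sqrt\lambda)\le\beta^A$. The theorem follows from
Fact~\ref{fact:unique}.
\end{proof}

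\section{Certifiably Hypercontractive Distributions}\label{sec:hyper}

The heavy tails above come from evaluating a table at one of $M$ questions. To
remove them, we ask Gaussian questions and allow only tables that are
polynomials of constant degree.

\begin{lemma}\label{lem:gauss}
For all $\alpha,\theta>0$ there are $C,L$ such that for every $\xi>0$ there is
$D$ with the following property. Let $\varphi$ have $n_0$ variables, $O(n_0)$
clauses and a unique satisfying assignment $x_*$. In time
$2^{\sqrt{n_0}\polylog n_0}$ one can construct an $(\alpha,C)$-sound,
$\xi$-complete table system with $L$ answers. Its questions are standard
Gaussian vectors, and its table entries are polynomials of degree at most $D$.
Moreover $\norm{Uf_*-\Enc(x_*)/\sqrt p}\le\theta$, where $p$ is the block length.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Use a single layer, $k=1$. Put $\eps=\theta/200$, and choose $\theta$ so small
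that $13\theta^{1/4}\le\delta$ and $(1-\eps)(1-\sqrt\theta)^2\ge1-\delta$.
Lemmas~\ref{lem:probe} and~\ref{lem:gauss} supply, in order, $\alpha$, then $C$
and $L$, then $t$ and $\tau$, and finally $D$ for $\xi=\tau\theta/(2t)$.
Theorem~\ref{thm:iter} gives a $(1-\delta,\sigma,c)$-instance with
$c\sigma\le\delta$. As before, solving it reveals $x_*$. Since
$\log d\le\sqrt{n_0}\polylog n_0$, a running time of $d^{(\log d)^{1-a}}$ is
$2^{o(n_0)}$. This contradicts Fact~\ref{fact:unique}.

It remains to check the moments. For each fixed $R$, the entries of $X$ are
polynomials of degree at most $Dt+1$ in independent Gaussians, since each square
in \eqref{eq:T} contributes one Gaussian coefficient to $\Lambda$. By
\eqref{eq:upper}, the covariance of $X$ given $R$ is at most $I$. Apply
Fact~\ref{fact:hyper} and average over $R$. This shows that
$(2q-1)^{q(Dt+1)}\norm v^{2q}-\E\iprod{X,v}^{2q}$ is a sum of squares. The law
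$\cD$ is obtained by conditioning on $G'$, which has probability at least $1/2$.
So $2\E\iprod{X,v}^{2q}-\E_{\cD}\iprod{X,v}^{2q}$ is an integral of squares.
Adding the two certificates gives the claim for a suitable $B$.
\end{proof}

\subsection{Testing Bits by Quadratic Equations}

Gaussian questions can test quadratic equations only up to a constant Euclidean
error. The equations $\psi_i^2=1/M$ are too small to be seen in this way, but
they become visible in about $\sqrt M$ tensor copies of $\psi$.

Let $\kappa=\lceil2\sqrt M\rceil+1$, $H_1=\R^M$ and
$H_2=(\R^M)^{\otimes(\kappa-1)}$. Let $\cB\subseteq H_1\otimes H_2$ be the span
of $\{z^{\otimes\kappa}:z\in\{\pm1\}^M\}$. It consists of the tensors whose
entries depend only on the set of indices that occur an odd number of times. Let
$\cS\subseteq H_2\otimes H_2$ be the space of tensors that are invariant, for
each $i$, under exchanging the $i$th factors of the two copies of $H_2$.

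\begin{lemma}\label{lem:birthday}
Let $\psi\in H_1$ and $\chi\in H_2$ be unit vectors with
$\dist(\psi\otimes\chi,\cB)\le\zeta$ and $\dist(\chi\otimes\chi,\cS)\le\zeta$,
where $\zeta\le1/10$. Then $\psi$ is within $O(\zeta)$ of $\{\pm M^{-1/2}\}^M$.
\end{lemma}

\begin{proof}
\emph{The vector $\chi$ is close to a product.} We repeat the argument of
Soleimanifar and Wright \cite{SW}, to see that it works over the reals. Let
$\mathrm{rej}(\chi)=\dist(\chi\otimes\chi,\cS)^2$. Let $\mathrm{ov}(\chi)$ be
the largest inner product of $\chi$ with a unit product tensor.

Take a singular value decomposition $\chi=\sum_i\sqrt{\mu_i}\,a_i\otimes\chi_i$
across the first factor, with $\mu_1$ largest. Symmetrizing the first pair of
factors of $\chi\otimes\chi$ loses squared norm $\sum_{i<j}\mu_i\mu_j$. It leaves
the component $\mu_1a_1^{\otimes2}\otimes\chi_1^{\otimes2}$, and all other
components are orthogonal to it in that pair of factors. Hence
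\[
\mathrm{rej}(\chi)\ge\sum_{i<j}\mu_i\mu_j+\mu_1^2\,\mathrm{rej}(\chi_1),\qquad
\sum_{i<j}\mu_i\mu_j\ge\max(\mu_1,\tfrac12)(1-\mu_1)\ge\frac{1-\mu_1^2}3 .
\]
Since $\mathrm{ov}(\chi)\ge\sqrt{\mu_1}\,\mathrm{ov}(\chi_1)$, induction gives
$\mathrm{rej}(\chi)\ge(1-\mathrm{ov}(\chi)^4)/3$. So $\chi$ is within
$\sqrt6\zeta$ of a unit product tensor.

\emph{The factors can be taken equal.} The normalized projection of
$\psi\otimes\chi$ onto $\cB$ is symmetric and is within $\sqrt2\zeta$ of
$\psi\otimes\chi$. Hence it is within $4\zeta$ of a unit product tensor. By
Banach's theorem \cite{Banach}, a real symmetric multilinear form attains its
norm at equal arguments. So this projection is within $4\zeta$ of $\pm\Psi$,
where $\Psi=\phi^{\otimes\kappa}$ for a unit vector $\phi$. It follows that
$\dist(\Psi,\cB)\le4\zeta$. Also $\psi$ is within $6\zeta$ of $\pm\phi$, because
$|\iprod{\psi,\phi}|\ge|\iprod{\psi\otimes\chi,\Psi}|$.

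\emph{The vector $\phi$ is nearly flat.} Let $h$ be the orthogonal projection of
$\R^M\otimes\R^M$ onto the diagonal matrices of trace zero. Let $\mathcal H$ be
the sum of $h$ over all $P=\binom\kappa2\ge2M$ pairs of factors. It is symmetric
and vanishes on $\cB$. Put $e_i=\phi_i^2-1/M$, $\mu=\sum_ie_i^2$ and $x=P\mu$.
Then $\iprod{\Psi,\mathcal H\Psi}=x$.

Expand $\norm{\mathcal H\Psi}^2$ over two pairs of factors. Equal pairs
contribute $\mu$, and disjoint pairs contribute $\mu^2$. Pairs that share one
factor contribute $\sum_ie_i^2\phi_i^2\le\mu(1/M+\sqrt\mu)$. Using $\kappa\le4M$
and $\kappa\le2\sqrt P$, we get
\[
\norm{\mathcal H\Psi}^2\le x+x^2+2\kappa x(1/M+\sqrt\mu)\le3x^2+11x .
\]
Since $x\le\dist(\Psi,\cB)\norm{\mathcal H\Psi}$, we obtain
$x^2\le16\zeta^2(3x^2+11x)$, and hence $x\le400\zeta^2$. Finally,
$\sum_i(|\phi_i|-M^{-1/2})^2\le M\mu\le x$.
\end{proof}

\subsection{Gaussian Tables}

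\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Apply Lemma~\ref{lem:linear} with $F'=\Enc$. Then $n=p$ and
$M\le n_0\polylog n_0$. Put
\[
\psi_*=z_*/\sqrt M,\qquad\chi_*=\psi_*^{\otimes(\kappa-1)},\qquad
u=r_*/\sqrt p .
\]
Let $\eta\le1/10$ be a small constant, to be chosen in terms of $\alpha$ and
$\theta$. Fix a finite set $\Gamma\subset\mathbb Q$ and a rounding map
$\mathrm{rd}:\R\to\Gamma$ with $\norm{\mathrm{rd}(Z)-Z}_{L_4}\le\eta$ for
$Z\sim N(0,1)$. The constants in $O(\cdot)$ below are absolute.

\emph{Construction.} A question is a standard Gaussian
$(g,g')\in H_1\times H_2$, and an answer is a pair $(a,b)\in\Gamma^2$. For a
table $f$ and a function $\vartheta$ of the answer, write
$f[\vartheta]=\sum_{a,b}\vartheta(a,b)f(\cdot,(a,b))$. This is a function of the
question. With $m=m(f)$, let $\Delta(f)^2$ be the sum of the squared $L_2$ norms
of the five functions
\begin{equation}\label{eq:five}
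\begin{gathered}
f[a]-\iprod{\psi,g},\qquad f[b]-\iprod{\chi,g'},\qquad
f[ab]-\iprod{\Phi,g\otimes g'},\\
f[a^2]-m-\iprod{\Psi_1,gg^T-I},\qquad f[b^2]-m-\iprod{\Psi_2,g'g'^T-I},
\end{gathered}
\end{equation}
minimized subject to $(m,\sqrt M\psi)\in\widehat\cA$, $\chi\in H_2$,
$\Phi\in\cB$, $\Psi_1$ symmetric and $\Psi_2\in\cS$. This is a least-squares
problem. So $\Delta^2$ is a quadratic form, and the minimizer is linear in $f$.
With $z=\sqrt M\psi$, define
\[
Uf=\zin/\sqrt p,\qquad
\tn f^2=\norm f^2+m(f)^2+\norm{Uf}^2+\frac{\Delta(f)^2}{(C_2\eta)^2},
\]
where $C_2$ is a large absolute constant. Let $E$ consist of the tables whose
entries are polynomials of degree at most $D$. All of this can be computed in
time $M^{O(\kappa D)}$.

\emph{Completeness.} Let
$a_*=(\mathrm{rd}\iprod{\psi_*,g},\mathrm{rd}\iprod{\chi_*,g'})$. Substituting
$\psi_*,\chi_*$ and their products in \eqref{eq:five} gives
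$\Delta(\mathbf 1_{a_*})=O(\eta)$. Projection onto an affine subspace is a
contraction, so the minimizer $\psi$ is within $\eta$ of $\psi_*$. Hence
$\norm{U\mathbf 1_{a_*}-u}\le\sqrt2\eta$. For $C_2$ large enough,
$\tn{\mathbf 1_{a_*}}^2\le3.6$.

Let $f_*$ be the Hermite truncation of $\mathbf 1_{a_*}$ at degree $D$. It is a
table with $m(f_*)=1$. Since $a_*$ is a fixed function of two standard
Gaussians, $\norm{f_*-\mathbf 1_{a_*}}\to0$ as $D\to\infty$, at a rate that does
not depend on $\varphi$. On all tables, $\tn f$ is at most $\norm f$ times a
constant depending only on $\Gamma$ and $\eta$. To see this, substitute
$\psi=m\psi_*$ and zero for the other unknowns in \eqref{eq:five}. So, provided
$\eta\le\theta/2$, a large constant $D$ gives $\xi$-completeness and
$\norm{Uf_*-u}\le\theta$.

\emph{Soundness.} This part does not use the degree bound, so its constants do
not depend on $D$. Let $(a,b)$, now a function of the question, be the answer
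at which $|f|$ is largest. Replacing $f$ by $m\mathbf 1_{(a,b)}$ changes each
function in \eqref{eq:five} by at most $C_\Gamma\spl(f)$ in $L_1$, where
$C_\Gamma$ depends only on $\Gamma$. Put $e=\Delta(f)+C_\Gamma\spl(f)$. Each of
\begin{equation}\label{eq:fiveb}
\begin{gathered}
ma-\iprod{\psi,g},\qquad mb-\iprod{\chi,g'},\qquad mab-\iprod{\Phi,g\otimes g'},\\
ma^2-m-\iprod{\Psi_1,gg^T-I},\qquad mb^2-m-\iprod{\Psi_2,g'g'^T-I}
\end{gathered}
\end{equation}
then has $L_1$ norm at most $e$. Taking expectations in the second line shows
that $|m|\E a^2$ and $|m|\E b^2$ are at most $|m|+e$. By the first line,
$\norm\psi$ and $\norm\chi$ are $O(|m|+e)$. We claim that
\begin{equation}\label{eq:sqrt}
\norm{Uf-mu}=O\big(e+\sqrt{e|m|}\big).
\end{equation}
If $e\ge e_0|m|$ for a small absolute constant $e_0$, this follows from
$\norm{Uf}\le\sqrt2\norm\psi$. Otherwise rescale so that $m=1$ and $e<e_0$.

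H\"older's inequality, in the form
$\norm{YZ}_{L_{1/2}}\le\norm Y_{L_1}\norm Z_{L_1}$, lets us replace $a$ and $b$
by $\iprod{\psi,g}$ and $\iprod{\chi,g'}$ in the last three functions of
\eqref{eq:fiveb}. The error is $O(e)$ in $L_{1/2}$. The results are quadratic
polynomials, so their $L_2$ norms are also $O(e)$. Reading off their Hermite
coefficients gives
\[
\norm\psi^2=1+O(e),\quad\norm\chi^2=1+O(e),\quad
\norm{\psi\otimes\chi-\Phi}=O(e),\quad\norm{\chi\otimes\chi-\Psi_2}=O(e).
\]
Lemma~\ref{lem:birthday}, applied to the normalized vectors, gives
$\norm{|z|-1}_{L_2}=O(e)$. By Lemma~\ref{lem:linear}, $\sign(\zin)$ differs from
$r_*$ in an $O(e)$ fraction of positions. Hence
$\norm{Uf-u}=\norm{\zin-r_*}_{L_2}=O(\sqrt e)$. This proves \eqref{eq:sqrt}.

Finally, $|m|\le\tn f$ and $e\le C_2\eta\tn f+C_\Gamma\spl(f)$. By
\eqref{eq:sqrt} and the AM--GM inequality,
\[
\norm{Uf-mu}\le O(\sqrt\eta)\,\tn f+O(C_\Gamma/\sqrt\eta)\spl(f).
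\]
Choosing $\eta$ small enough completes the proof.
\end{proof}

\end{document}
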